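# Association Rules over Three Numeric Attributes with Exact Confidence and Nearly Optimal Support

Claude

*Autonomous unpublished manuscript*

## Abstract

An association rule over numeric attributes is useful when it has both high support and high confidence. Fukuda, Yoda, Sprague, and their collaborators gave fast algorithms for two attributes that optimize a substitute objective, called gain. We treat support and confidence themselves, for anchored regions over three attributes. For every fixed $\varepsilon>0$, we give a randomized algorithm, polynomial in the grid size and the number $M$ of records, that meets a confidence threshold exactly and comes within $\varepsilon M$ of the best possible support. It rests on a theorem about minimum cuts in networks that project onto a planar graph. The same theorem finds, in a planar graph with polynomially bounded integer costs, a cut that is balanced to within $\varepsilon$ and costs no more than a minimum bisection. No such algorithm for support exists for four attributes, unless a gap version of Small-Set Expansion is solvable in randomized polynomial time.

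## 1 Introduction

Consider a file of $M$ records with three numeric attributes $x,y,z$, and a condition $C$ that each record may or may not satisfy. The values of each attribute are grouped into buckets, so the records fall into a three-dimensional grid of $n$ *pixels*. A *region* is a set of pixels. We write $u(R)$ for the number of records in region $R$, and $v(R)$ for the number of these that satisfy $C$.

Each region $R$ gives the rule "records in $R$ satisfy $C$". Its *support* is $v(R)$ and its *confidence* is $v(R)/u(R)$. Given thresholds $\alpha$ and $\beta\in[0,1]$, the region is *ample* if $v(R)\ge\alpha$, and *confident* if $v(R)\ge\beta u(R)$. The two basic problems are to maximize support among confident regions, and to maximize confidence among ample regions [3].

We use the shapes of Sprague [11], with one more attribute. An *anchored triangular region* is a region closed under decreasing any coordinate. An *anchored peaked region* is closed under decreasing $z$, moving $x$ toward $x_0$, and moving $y$ toward $y_0$, for some peak $(x_0,y_0)$. When $y$ has a single bucket, peaked regions are Sprague's anchored convex regions.

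For two attributes, Fukuda et al. [3] and Yoda et al. [13] showed how to maximize the *gain* $v(R)-\theta u(R)$ over several classes of regions. Sprague [11] did so in linear time for anchored regions. He also showed that the two basic problems are NP-hard when pixel counts are written in binary. If time polynomial in $M$ is allowed, they can be solved by dynamic programming along the boundary curve of the region. Kolliopoulos and Steiner [4] gave an approximation scheme for the related knapsack problem on two-dimensional orders.

With three attributes the boundary is a surface, and that dynamic program is no longer available. Gain can still be maximized by a minimum cut [9]. However, gain finds only regions on the convex hull of the points $(u(R),v(R))$, and these may all be far from the optimum.

The same obstacle arises in bisecting a planar graph, where we find the closest earlier result. Fox, Klein, and Mozes [2] compute in polynomial time a cut that is balanced to within $\varepsilon$ and costs at most $1+\varepsilon$ times the minimum bisection. They relax both criteria, and they work with cycles in the planar dual.

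We relax only one criterion. Fix $\varepsilon>0$, and either class of anchored regions. The algorithms below are randomized and succeed with probability at least $1/2$. We obtain:

1. an algorithm with running time $n^{O(1)}M^{(1/\varepsilon)^{O(1)}}$ that finds a confident region whose support is within $\varepsilon M$ of the maximum;
2. for $\alpha>\varepsilon M$, an algorithm with the same running time that finds a region of support at least $\alpha-\varepsilon M$ whose confidence is at least that of every ample region;
3. for planar graphs with polynomially bounded nonnegative integer edge costs, a polynomial time algorithm that finds a cut balanced to within $\varepsilon$ and no more costly than a minimum bisection;
4. a reduction showing that (1), for four attributes and every fixed $\varepsilon$, would solve a gap version of Small-Set Expansion.

The error in support is additive, so it gives a constant relative error only when the support is a fixed fraction of the file. The exponents are far too large for practical use. We do not settle the complexity of the exact problem for three attributes.

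Section 2 contains every use of planarity in the main proof, and Section 3 proves the general theorem on cuts. Section 4 derives (1), (2), and (3) from it. Section 5 proves (4).

## 2 Separating Vertices in a Column Network

A *column network* is a directed graph with nonnegative, possibly infinite, arc capacities, whose vertices are partitioned into linearly ordered *columns*. Two conditions are required.

- Each vertex has an arc of infinite capacity to the next lower vertex of its column, if there is one.
- The *base graph*, in which two columns are adjacent when an arc joins them, is planar.

We show that a column network either separates cheaply into small groups, or carries a flow whose paths often pass above one another. The first tool adapts the crossing arguments of [1, 8].

**Proposition 2.1** *Let $U$ be a finite probability space whose elements are located at vertices of a planar graph. For $a,b\in U$, let $C(a,b)$ be a random vertex set that is either empty, or connected and contains both locations. Let $C$ be $C(a,b)$ for independent random $a,b$, and let $C'$ be an independent copy of $C$. If $\Pr[C\ne\emptyset]\ge p$, then $\Pr[C\cap C'\ne\emptyset]\ge p^9/18$.*

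**Proof.** Draw $a_1,a_2,a_3,b_1,b_2,b_3$ independently, and then draw the nine sets $C(a_i,b_j)$ independently. Put $\phi(a,b)=\Pr[C(a,b)\neq\emptyset]$. By Jensen's inequality, all nine are nonempty with probability
$$\mathbb E_{a_1,a_2,a_3}\Big(\mathbb E_b\prod_i\phi(a_i,b)\Big)^3\ \ge\ \Big(\mathbb E_b\big(\mathbb E_a\phi(a,b)\big)^3\Big)^3\ \ge\ p^9.$$
In that event, paths in the nine sets define a continuous map from $K_{3,3}$ to the plane. Under every such map, some two disjoint edges have intersecting images [12]. There are 18 pairs of disjoint edges, and each pair of sets is distributed as $(C,C')$. $\square$

The next statement is a weak form of Lee's separator theorem for region intersection graphs [5]. We include an algorithmic proof, modeled on Lipton and Tarjan [7].

**Proposition 2.2** *Let $0<\tau<1$ and $\gamma=\tau^4/64$. Suppose we are given nonempty connected vertex sets in a planar graph, with nonnegative weights totalling at most 1. Suppose that for each set, the sets meeting it, itself included, weigh at most $\gamma$. In polynomial time we can delete sets of total weight at most $\tau$, so that every component of the remaining intersection graph weighs at most $\tau$.*

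**Proof.** Grow a breadth first search tree in each component of the intersection graph. Let $h=\lceil 2/\tau\rceil$, and delete the lightest residue class of levels modulo $h$. This deletes weight at most $\tau/2$. Each remaining component occupies at most $h-1$ consecutive levels.

Suppose a remaining component $B$ has weight $w>\tau$. Take the planar subgraph induced by the union of the sets in the original component containing $B$, and triangulate it. Fix a vertex of the root set. For each vertex $j$, choose a walk $P_j$ from the fixed vertex to $j$ that stays within the sets on one root path of the search tree. Place the weight of each member of $B$ on a face incident with it. No face receives more than $3\gamma$.

For an edge $e=jj'$, the sum $P_j+e+P_{j'}$ modulo 2 is the boundary of exactly two sets of faces, which are complementary. We claim that for some $e$ both sides weigh at least $w/4$.

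Otherwise, let $F_e$ be the side of weight less than $w/4$. For a face $F$ with edges $e_1,e_2,e_3$, the sum $F+F_{e_1}+F_{e_2}+F_{e_3}$ has no boundary. It weighs less than $3\gamma+3w/4<w$, so it is empty. Add these equations over all faces. Each $F_e$ occurs twice, so the sum of all the faces is empty. This contradiction proves the claim.

Choose such an edge, and delete the members of $B$ that meet a set on either of its two root paths. At most $h+1$ sets on each path can meet a member of $B$. Hence we delete weight at most $2(h+1)\gamma\le 8\gamma/\tau$. A surviving member avoids both walks, so all its incident faces are on one side. Every new component therefore weighs at most $3w/4$.

Repeat while some component weighs more than $\tau$. There are at most $4/\tau$ generations of splits, with at most $1/\tau$ splits in each. Together they delete weight at most $32\gamma/\tau^3=\tau/2$. $\square$

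We combine these facts with the duality between flows and lengths, as in [6].

**Proposition 2.3** *Let $K$ be a column network with nonnegative vertex weights $\mu$ totalling at most 1. Let $q>0$ and $0<\tau\le1/2$. There is a number $\kappa$, depending only on $\tau$ and with $\tau^{O(1)}\le\kappa<1$, such that one of the following can be found in polynomial time.*

*(Groups) Disjoint sets of vertices, each of weight at most $\tau$, that cover all but weight $3\tau$ of $K$. Every union of groups is contained in a set that avoids the other groups and has outgoing capacity at most $6q$.*

*(Paths) A probability distribution on simple directed paths. A path starts at vertex $a$ with probability at most $\mu(a)/\kappa$, and the same bound holds for ending at $a$. It uses an arc of capacity $c$ with probability at most $c/(\kappa q)$. Two independent paths visit a common column with probability at least $8\kappa$.*

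**Proof.** Put
$$\gamma=\tau^4/64,\qquad \eta=(\gamma\tau)^9/100,\qquad p=\eta\tau/2,\qquad \kappa=p^9/144.$$
When using Proposition 2.1, we make $\mu$ a probability distribution by adding a dummy element whose sets are all empty.

Solve the linear program that maximizes a multicommodity flow within the capacities, sending at most $q\mu(a)\mu(b)$ from $a$ to $b$ for each ordered pair. One-vertex paths are allowed when $a=b$.

Suppose the total flow is at least $pq$. Decompose it into paths and normalize. The bounds on endpoints and arcs hold because $\kappa\le p$. Let $C(a,b)$ be the set of columns of a path from $a$ to $b$, each path being chosen with probability equal to its flow divided by $q\mu(a)\mu(b)$. Proposition 2.1 gives the last bound.

Suppose instead that the total flow is less than $pq$. The dual program gives nonnegative arc lengths $\ell$, zero on infinite arcs, with
$$\sum_e c(e)\ell(e)+q\sum_{a,b}\mu(a)\mu(b)\max\big(0,\,1-\mathrm{dist}(a,b)\big)<pq .$$
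So the ordered pairs at distance at most $1/2$ weigh at most $2p$. Let $U$ consist of the vertices $a$ with $\mu\{b:\mathrm{dist}(a,b)\le 1/2\}\le\eta$. The vertices outside $U$ weigh at most $2p/\eta=\tau$. Let $Z$ be the set of vertices reachable from $U$ within distance $1/6$. Then
$$\mu\{b:\mathrm{dist}(a,b)\le1/3\}\le\eta\qquad\text{for every }a\in Z. \tag{1}$$

For $a\in U$, let $R(a)$ be the set of columns visited by paths that lie in $Z$, end at $a$, and have length at most $1/6$. It is connected in the base graph. Say that $a,b\in U$ *conflict* if $R(a)$ meets $R(b)$. In particular, they conflict if $\mathrm{dist}(a,b)\le1/6$.

We claim that the conflicting ordered pairs weigh less than $\gamma\tau$. If $a$ and $b$ conflict, call the higher of two witnessing vertices in a shared column their *apex*. The apex is in $Z$. Descending a column has length zero, so it has paths of length at most $1/6$ to both $a$ and $b$. Let $C(a,b)$ be the set of columns of these two paths, and let $C(a,b)$ be empty for all other pairs.

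If the claim fails, Proposition 2.1 and symmetry give the following. With probability at least $(\gamma\tau)^9/36>2\eta$, the paths of one random pair pass at or above a vertex on the paths of an independent pair. The first apex then reaches a member of the second pair within distance $1/3$. By (1), this has probability at most $2\eta$, a contradiction.

Discard the members of $U$ that conflict with weight more than $\gamma$. By the claim they weigh at most $\tau$. Apply Proposition 2.2 to the remaining sets $R(a)$, and take the resulting components as the groups.

Different groups are at distance more than $1/6$ in both directions. Given a union of groups, take the vertices reachable from it within a uniformly random radius in $[0,1/6]$. This set avoids the other groups. Its expected outgoing capacity is at most $6\sum_e c(e)\ell(e)\le6q$, so some radius will do. $\square$

## 3 Minimizing Cost in a Column Network

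Let $N$ be the vertex set of a column network whose finite capacities are integers. Give each vertex an integer *price* of either sign. For $Y\subseteq N$, let $\mathrm{cost}(Y)$ be the total price of $Y$ plus the capacity of the arcs leaving $Y$. Cost is submodular:
$$\mathrm{cost}(X\cup Y)+\mathrm{cost}(X\cap Y)\le\mathrm{cost}(X)+\mathrm{cost}(Y).$$
A set of finite cost is closed downward in each column. Let $W$ be 2 plus the sum of the finite capacities and the absolute values of the prices.

**Theorem 3.1** *Let $\mu_1,\dots,\mu_d$ be nonnegative rational vertex weights whose sum $\mu$ has $\mu(N)=1$. Let an integer $T$, rationals $s_1,\dots,s_d$, and $0<\varepsilon\le 1/2$ be given. Suppose some $H\subseteq N$ has $\mathrm{cost}(H)\le T$ and $\mu_i(H)=s_i$ for all $i$. A randomized algorithm finds, with probability at least $1/2$, a set $Y$ with*
$$\mathrm{cost}(Y)\le T\qquad\text{and}\qquad|\mu_i(Y)-s_i|\le\varepsilon\ \text{ for all }i.$$
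*Its running time is $W^{(d/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

The algorithm tries to round a linear relaxation using the groups of Proposition 2.3. If it receives paths instead, it uses them to learn about $H$. Either a random piece of a path has a fair chance of lying in $H$, and can be fixed permanently, or such pieces seldom start in $H$, and their starting points can be penalized. Penalties are slightly inaccurate, so they are discarded at the end of each stage. This is why the bound on cost comes out exact.

By decreasing $\varepsilon$, assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/(100d)$. Put $T'=T+1/2$. Costs are integers, so it suffices to reach cost at most $T'$. Put $\tau=\varepsilon^6$, take $\kappa$ from Proposition 2.3, and set
$$r=\frac{15}{\varepsilon^3\kappa^2},\qquad k=\Big\lceil\frac{32r}{\varepsilon\kappa^2}\Big\rceil .$$
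Both are $(1/\varepsilon)^{O(1)}$.

The algorithm keeps growing sets $I$ and $O$ of fixed vertices. A set is *admissible* if it has finite cost, contains $I$, and avoids $O$. Within a stage it also keeps a reference set $X_0$ and nonnegative vertex penalties $\pi$. We write
$$f(Y)=\mathrm{cost}(Y)+\pi(Y\triangle X_0),$$
where $\triangle$ is symmetric difference.

**Algorithm for one trial.**

1. Set $I=O=\emptyset$.
2. Begin a stage. Let $X_0$ be an admissible set of least cost. Set $D=T'-\mathrm{cost}(X_0)$, $q=\varepsilon^2D$, and $\pi=0$.
3. While some admissible $Y$ has $f(Y)\le T'-D/2$, perform a *round* consisting of Steps 4–7.
4. Solve a linear relaxation, obtaining a column network $K$.
5. Apply Proposition 2.3 to $K$, with $\mu$, $q$, and $\tau$.
6. If it returns groups, construct a set from them and stop.
7. If it returns paths, toss a fair coin. On heads, enlarge $I$ or $O$. On tails, increase $\pi$.
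8. When the loop ends, go to Step 2.

Steps 2 and 3 are minimum cut computations. Steps 4, 6, and 7 are explained below.

Call the state *sound* if $H$ is admissible and $\pi(H\triangle X_0)\le\varepsilon D/8$. In a sound state $D\ge1/2$ and $f(H)\le T'+\varepsilon D/8$. Throughout a stage, every admissible $Y$ has $f(Y)\ge T'-D$.

**Step 4.** Among probability distributions on admissible sets with $|\mathbb E\mu_i-s_i|\le\varepsilon/2$ for all $i$, minimize $\mathbb Ef$. Call the optimum $V$.

This is a linear program of polynomial size. It has a variable $\xi_a\in[0,1]$ for each vertex, equal to 1 on $I$ and 0 on $O$. A finite arc $ab$ contributes its capacity times $\max(0,\xi_a-\xi_b)$, and an infinite arc imposes $\xi_a\le\xi_b$. Cutting $\xi$ at a uniformly random level gives a distribution on a chain of sets with the same objective value.

Duality gives multipliers $\lambda_1,\dots,\lambda_d$ with the following properties. Put
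$$g(Y)=f(Y)+\sum_i\lambda_i\big(\mu_i(Y)-s_i\big),$$
and let $m$ be the minimum of $g$ over admissible sets. Then $V=m-(\varepsilon/2)\|\lambda\|_1$, and every set in the chain has $g=m$. By Carathéodory's theorem we can keep just $t\le d+1$ of these sets, $X_1\subseteq\dots\subseteq X_t$, with probabilities that preserve each $\mathbb E\mu_i$ and hence $\mathbb Ef$.

Write the minimization of $g$ as a minimum cut problem with a source and a sink, and compute a maximum flow. Then $g(Y)-m$ is the residual capacity leaving the union of $Y$ and the source. Let $K=X_t\setminus X_1$, with the residual capacities. It is a column network, because it meets each column in an interval, infinite arcs stay infinite, and residual arcs join only vertices that were already adjacent.

Let $\mathrm{out}(Y)$ be the residual capacity from $K\cap Y$ to $K\setminus Y$. No residual capacity leaves the minimum cuts $X_1$ and $X_t$. Therefore, for every $Y$ that contains $I$ and avoids $O$,
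$$g(Y)-m\ge\mathrm{out}(Y),\quad\text{with equality if }X_1\subseteq Y\subseteq X_t. \tag{2}$$

**Proposition 3.2** *In a round that begins in a sound state, $V\le T'-\varepsilon D/8$, $\|\lambda\|_1\le4D/\varepsilon$, and $\mathrm{out}(H)\le2D$.*

**Proof.** Take the set of Step 3 with probability $\varepsilon/2$, and $H$ otherwise. This distribution is feasible, and has $\mathbb Ef\le T'+\varepsilon D/8-\varepsilon D/4$. Moreover,
$$T'-D\ \le\ V\ =\ m-(\varepsilon/2)\|\lambda\|_1\ \le\ m\ \le\ g(H)\ =\ f(H)\ \le\ T'+D .$$
The last two claims follow from this and (2). $\square$

**Step 6.** Give each group an independent random index in $\{1,\dots,t\}$, using the probabilities of $X_1,\dots,X_t$. For $j\ge2$, take a set $S_j\subseteq K$ that contains the groups of index $j$, avoids the other groups, and has $\mathrm{out}(S_j)\le6q$. Return
$$Y=X_1\cup\bigcup_{j\ge2}(X_j\cap S_j).$$

**Proposition 3.3** *In a sound state, Step 6 returns a set satisfying Theorem 3.1 with probability at least $1/2$.*

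**Proof.** Every $X_j$ has $\mathrm{out}(X_j)=0$. So an arc of $K$ with positive capacity that leaves $Y$ must leave some $S_j$. By (2), $g(Y)\le m+6dq$.

On a group of index $j$, the set $Y$ agrees with $X_j$. The contribution of the groups to $\mu_i(Y)$ therefore has the same mean as in the relaxation. Its variance is at most $\tau$, since each group weighs at most $\tau$. The rest of $K$ weighs at most $3\tau$. By Chebyshev's inequality, with probability at least $1/2$, every $\mu_i(Y)$ differs from its mean in the relaxation by at most
$$3\tau+\sqrt{2d\tau}\le0.015\,\varepsilon^2 .$$
Then $|\mu_i(Y)-s_i|\le\varepsilon$ for all $i$, and
$$\mathrm{cost}(Y)\le f(Y)\le V+6dq+0.015\,\varepsilon^2\|\lambda\|_1\le V+0.12\,\varepsilon D\le T'.\qquad\square$$

**Step 7.** Let $P$ and $Q$ be independent paths from Proposition 2.3. With probability at least $4\kappa$, some vertex of $P$ is at or above a vertex of $Q$ in the same column. Since $X_0$ is closed downward, either the upper vertex is outside $X_0$ or the lower vertex is inside it. One of these two kinds of meeting occurs with probability at least $2\kappa$.

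The two cases are exchanged by passing to complements: reverse the arcs, columns, and paths, negate the prices, complement all the sets, and swap $I$ with $O$. This changes costs only by a constant. We therefore describe only the first case.

Say that a vertex *covers* $Q$ if it is outside $X_0$ and is at or above a vertex of $Q$. Call $P$ *heavy* if, with probability at least $\kappa$ over $Q$, some vertex of $P$ covers $Q$. A random path is heavy with probability at least $\kappa$.

Cut each heavy path $P$ into $k$ segments as follows. Give each vertex of $P$ a mass equal to the probability that it is the first vertex of $P$ to cover $Q$. Let $a_0$ be the first vertex of positive mass. For $1\le j\le k$, let $a_j$ be the first vertex at which the cumulative mass reaches $j\kappa/k$. Segment $j$ runs from $a_{j-1}$ to $a_j$ inclusive, and may be a single vertex. The segments share no arcs. Each starts outside $X_0$, and each contains a vertex covering $Q$ with probability at least $\kappa/k$.

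Let $S$ be a uniformly chosen segment of a random path conditioned on being heavy.

- On heads, sample $S$ and add its vertices to $I$.
- On tails, increase each $\pi(a)$ by $q\Pr[S\text{ starts at }a]$, rounded up to a multiple of $q/(k|N|)$. The rounding keeps all numbers short.

If $\Pr[S\subseteq H]\ge1/k$, call the round *lucky* when the coin shows heads and the sampled segment lies in $H$. Otherwise call it lucky when the coin shows tails. In both cases the round is lucky with probability at least $1/(2k)$.

To measure progress within a stage, put $\Lambda=5D/\varepsilon$ and
$$\Phi=\min(f+\Lambda\mu)+\min(f-\Lambda\mu),$$
with both minima over admissible sets. Neither term decreases during a stage. Passing to complements exchanges the two terms, up to constants.

**Proposition 3.4** *Suppose a lucky round begins in a sound state. On heads, $\Phi$ increases by at least $\kappa^2q/k$. On tails, $\Phi$ increases by at least $\kappa^2q$, and $\pi(H\triangle X_0)$ increases by at most $4D/(\kappa^2k)$.*

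**Proof.** Here $f$, $g$, and admissibility refer to the state before the round. We have $\Lambda-\|\lambda\|_1\ge q$. Thus, up to constants, $f+\Lambda\mu=g+w$ and $f-\Lambda\mu=g-w'$, where $w$ and $w'$ are vertex weights that are everywhere at least $q\mu$.

*Heads.* Let $Y$ be admissible and contain $S$. By submodularity and (2),
$$(g+w)(Y)-(g+w)(Y\cap X_1)\ \ge\ g(Y\cup X_1)-m+w(Y\setminus X_1)\ \ge\ \mathrm{out}(Y)+q\mu(K\cap Y).$$
A path $Q$ covered by a vertex of $S$ has a vertex in $Y$. So it either ends in $Y$ or uses an arc leaving $Y$. Hence
$$\frac\kappa k\le\frac{\mu(K\cap Y)}{\kappa}+\frac{\mathrm{out}(Y)}{\kappa q}.$$
The set $Y\cap X_1$ is admissible, so the first term of $\Phi$ increases by at least $\kappa^2q/k$.

*Tails.* Let $Y$ be admissible, and put $A=\mathrm{out}(Y)+q\mu(K\setminus Y)$. In the same way,
$$(g-w')(Y)-(g-w')(Y\cup X_t)\ \ge\ g(Y\cap X_t)-m+w'(X_t\setminus Y)\ \ge\ A.$$
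If $S$ starts outside $Y$, its heavy path either starts outside $Y$ or uses an arc leaving $Y$. This has probability at most $A/(\kappa^2q)$. The new penalty therefore adds at least $\max(0,\,q-A/\kappa^2)$ to $f(Y)$. Since
$$A+\max(0,\,q-A/\kappa^2)\ge\kappa^2q,$$
the second term of $\Phi$ increases by at least $\kappa^2q$.

Finally, the new penalties lie outside $X_0$. If $S$ starts in $H$, then either $S\subseteq H$ or $S$ uses an arc leaving $H$. The first event has probability less than $1/k$, because the round is lucky. The second has probability at most $\mathrm{out}(H)/(\kappa^2qk)$, because the segments of a path share no arcs. Including rounding, $\pi(H\triangle X_0)$ increases by at most
$$\frac qk+\frac{2D}{\kappa^2k}+\frac qk\le\frac{4D}{\kappa^2k}.\qquad\square$$

**Proposition 3.5** *If every execution of Step 7 is lucky, then the state stays sound, and Step 6 is reached within $O(rk\log W)$ rounds.*

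**Proof.** Lucky rounds keep $H$ admissible, so each stage begins in a sound state. Over the sound states of a stage, each term of $\Phi$ lies in an interval of length $2D+\Lambda$. Thus $\Phi$ varies by at most $14D/\varepsilon$.

By Proposition 3.4, at any sound state the stage has seen at most $14/(\varepsilon^3\kappa^2)\le r-1$ tails. After one more round we still have
$$\pi(H\triangle X_0)\le\frac{4rD}{\kappa^2k}\le\frac{\varepsilon D}{8}.$$
So soundness persists. The same bound on $\Phi$ shows that a stage has at most $rk$ rounds.

It remains to count stages. Let $G^-$ be $\mathrm{cost}(H)$ minus the least cost of an admissible subset of $H$. Define $G^+$ in the same way with supersets of $H$. These are nonnegative integers that never increase. Each is at most $2W$, and at the start of a stage each is at most $D$.

Suppose a stage ends, and that during it $G^-$ and $G^+$ fell by $\delta^-$ and $\delta^+$. Let $Y^-\subseteq H\subseteq Y^+$ attain the two least costs at the end of the stage. Put
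$$Z'=X_0\cup Y^-,\qquad Z=Z'\cap Y^+.$$
The sets $X_0\cap Y^-\subseteq H$ and $Z'\cup Y^+\supseteq H$ were admissible at the start of the stage. Submodularity gives
$$\mathrm{cost}(Z')\le\mathrm{cost}(X_0)+\mathrm{cost}(Y^-)-\mathrm{cost}(X_0\cap Y^-)\le\mathrm{cost}(X_0)+\delta^-,$$
$$\mathrm{cost}(Z)\le\mathrm{cost}(Z')+\mathrm{cost}(Y^+)-\mathrm{cost}(Z'\cup Y^+)\le\mathrm{cost}(Z')+\delta^+.$$

The set $Z$ is admissible at the end of the stage, and $Z\triangle X_0\subseteq H\triangle X_0$. Since the test in Step 3 has failed,
$$T'-D/2<f(Z)\le T'-D+\delta^-+\delta^++\varepsilon D/8 .$$
Hence $\delta^-+\delta^+\ge D/4>0$. Every completed stage strictly decreases the integer $G^-+G^+$, by at least one eighth of its value. Only $O(\log W)$ st can be completed. $\square$

**Proof of Theorem 3.1.** Abandon a trial if no admissible set remains, if $D\le0$, if a relaxation is infeasible, or if the round limit of Proposition 3.5 is exceeded. Check any returned set against the required inequalities. Each round takes time polynomial in the input length and $1/\varepsilon$.

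By Propositions 3.3 and 3.5, a trial succeeds with probability at least
$$\tfrac12(2k)^{-O(rk\log W)}=W^{-(1/\varepsilon)^{O(1)}}.$$
Run a number of independent trials equal to the reciprocal of this bound. The initial decrease of $\varepsilon$ accounts for the dependence on $d$. $\square$

## 4 Maximizing Support or Confidence with Three Attributes

We now prove results (1), (2), and (3). The error can be measured against the number $M_+\le M$ of records that satisfy $C$, which we assume is positive.

**Theorem 4.1** *For anchored triangular regions or anchored peaked regions over three attributes, each of the following can be found with probability at least $1/2$, in time $n^{O(1)}M^{(1/\varepsilon)^{O(1)}}$.*

*(a) A confident region whose support is at least the maximum support of a confident region, minus $\varepsilon M_+$.*

*(b) Provided $\varepsilon M_+<\alpha\le M_+$, a region of support at least $\alpha-\varepsilon M_+$ whose confidence is at least that of every ample region.*

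**Proof.** Make each pixel a vertex, and let the pixels with the same $x$ and $y$ form a column. For triangular regions, add an infinite arc from each pixel to each neighbor obtained by decreasing one coordinate. For peaked regions, try every peak, and direct the horizontal arcs toward it instead. The base graph is a planar grid, and the sets of finite cost are exactly the desired regions.

For (a), round $\beta$ up to the nearest fraction $a/b$ with $1\le b\le M$. This does not change which regions are confident. Give pixel $p$ the price $a\,u(p)-b\,v(p)$. A region is then confident exactly when its cost is at most 0, and $W=O(M^2)$.

Apply Theorem 3.1 with $d=1$, $\mu=v/M_+$, and $T=0$, for each of the $M_+ +1$ possible values of $s_1$. Return the region of largest support that was found. The run whose $s_1$ belongs to an optimal region gives the guarantee.

For (b), run (a) for every fraction $\beta\in[0,1]$ with denominator at most $M$. Among the regions found with support at least $\alpha-\varepsilon M_+$, return one of greatest confidence. The run in which $\beta$ is the best confidence of an ample region gives the guarantee. $\square$

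**Corollary 4.2** *Let a planar graph have nonnegative integer edge costs with total at most $W$, where $W\geq 2$, and nonnegative rational vertex weights. Suppose it has a bisection, that is, a cut with exactly half the weight on each side. In time $W^{(1/\varepsilon)^{O(1)}}$ times a polynomial in the input length, and with probability at least $1/2$, we can find a cut that costs no more than a minimum bisection and has at most a fraction $1/2+\varepsilon$ of the weight on each side.*

**Proof.** Let each vertex be a column by itself, with price zero, and replace each edge by two opposite arcs. Apply Theorem 3.1 with the normalized weights and $s_1=1/2$, for each $T=0,\dots,W$. Return the cheapest cut found. $\square$

## 5 Hardness of Maximizing Support with Four Attributes

For a $\Delta$-regular graph on $\nu$ vertices, let $e(A,B)$ be the number of ordered adjacent pairs in $A\times B$, counted with multiplicity. Fix $\delta>0$, and let $h=\delta\nu$ be an integer, at least 2. The problem $\mathrm{SSE}_\delta$ asks us to distinguish two cases.

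- *Yes:* some set $A$ of $h$ vertices has $e(A,A)\ge0.99\Delta h$.
- *No:* every set $A$ of $h$ vertices has $e(A,A)\le0.01\Delta h$.

The Small-Set Expansion Hypothesis of Raghavendra and Steurer [10] implies that this problem is NP-hard for some fixed $\delta$.

**Proposition 5.1** *Suppose that for every fixed $\varepsilon>0$, a randomized algorithm polynomial in $n$ and $M$ finds a confident anchored triangular region over four attributes whose support is within $\varepsilon M$ of the maximum. Then $\mathrm{SSE}_\delta$ is solvable in randomized polynomial time for every fixed $\delta$.*

**Proof.** We use the standard embedding of a bipartite incidence order in four dimensions. Call a record *positive* if it satisfies $C$, and *negative* otherwise. Put $\beta=1/2$ and $L=204\Delta\nu$.

- Pixel $(1,1,1,1)$ holds $4\Delta h$ positive records.
- For each vertex $i$, the *left pixel* $(i+1,\nu+2-i,1,1)$ and the *right pixel* $(1,1,i+1,\nu+2-i)$ each hold $L$ positive records and $L+101\Delta$ negative records.
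- Each ordered adjacent pair $(i,j)$ contributes 200 positive records to pixel $(i+1,\nu+2-i,j+1,\nu+2-j)$.

In total, $M\le6\nu L$. The only occupied pixels below the pixel of $(i,j)$ are $(1,1,1,1)$, the left pixel of $i$, and the right pixel of $j$.

Suppose a region has left pixels indexed by $A$ and right pixels indexed by $B$. Its positive records outnumber its negative records by at most
$$4\Delta h+200\,e(A,B)-101\Delta(|A|+|B|), \tag{3}$$
and some region with these $A$ and $B$ attains the bound.

In the Yes case, taking $B=A$ makes (3) nonnegative. So there is a confident region of support at least $2hL$.

In the No case, consider any confident region. Since $2e(A,B)\le\Delta(|A|+|B|)$, nonnegativity of (3) gives $|A|+|B|\le4h$. Pad $A\cup B$ to at least $h$ vertices. A random $h$-element subset of it retains any given pair with probability at least $1/32$, so $e(A,B)\le0.32\Delta h$. Now (3) gives $101(|A|+|B|)\le68h$. The region has at most $L$ positive records outside its left and right pixels, so its support is at most $hL+L\le 1.5hL$.

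The two cases differ in support by at least $hL/2\ge\delta M/12$. The assumed algorithm with $\varepsilon=\delta/13$ distinguishes them. $\square$
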